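\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\s}{\mathbf{s}}
\newcommand{\A}{\mathcal{A}}

\title{A One-Player Proof of the Entropy Potential\\ for Type-Composition Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A potential function certifies that selfish improvements cannot go on
forever. Alimi et al.\ recently found one for type-composition games, in which
either all players maximize or all players minimize the share of their own
type at their chosen action. Their proof expands and cancels the four
multinomial coefficients that are involved in a deviation.

We give a shorter proof that needs one strategy profile and one coefficient.
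Deleting a player lowers the potential by exactly the logarithm of the
reciprocal of her own-type share, and what is left does not depend on her
action. This proves the full theorem and yields convergence within $n^3\ln q$
improving moves for $n$ players and $q$ types. The same identity covers players
who may stay at home. For the Bakers and Millers Game with nonnegative,
location-uniform participation costs, we obtain convergence within
$O(n^3\log n)$ moves, where the previous bound was $O(n^4\log n)$.
\end{abstract}

\section{Introduction}

Whether a strategic game has a stable state is one of the most basic things to
know about it. If players cannot randomize, the standard notion of stability is
the \emph{pure Nash equilibrium} (PNE), and a game need not have one. A common
way to show that it does is to exhibit a \emph{potential function}, that is, a
single quantity that moves in the same direction whenever any player improves.
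In a finite game with such a function, letting the players improve one at a
time must end in a PNE~\cite{MS96}.

Alimi, de la Haye, Lenzner, Schierreich, Skopalik, and Wunderlich~\cite{Alimi26}
did this for \emph{type-composition games}. In these games, each player has a
type and cares about the share of that type among the players who take the same
action. Their potential $\Phi$ adds up one log-multinomial coefficient per
action. To verify it, they write out the coefficients of the old and the new
action, both before and after a deviation, cancel the factorials, and translate
the result back into utilities.

In this paper, we show that the deviation need not be computed. It is enough
to ask what a single player contributes to $\Phi$ by being present.

\subsection{Related Work}

The model, the function $\Phi$, the theorem that it is a potential, and the
$O(n^3\log q)$ convergence bound are all due to Alimi et al.~\cite{Alimi26}.
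Theirs is the only earlier proof of the theorem that we know of. It settled
questions about the \emph{Bakers and Millers Game}~\cite{Aziz19} with restricted
locations~\cite{KLS25} and about \emph{Resource Selection with Homophilic
Agents}~\cite{GKLS23}. The same authors later extended $\Phi$ to bakers and
millers with location-uniform participation costs~\cite{Alimi26b}. For
Schelling's segregation model, conditions under which a potential exists were
given earlier by Grauwin et al.~\cite{GGJ12}.

The method that we apply is classical. Writing a payoff as a common function
plus a term that the player cannot influence is a standard criterion for exact
potentials; see Slade~\cite{Slade94}, Facchini et al.~\cite{FMBT97}, and
Ui~\cite{Ui00}. A well-known proof of Rosenthal's theorem on congestion
games~\cite{Ros73} inserts the players one by one, with the deviating player
last; see V\"ocking~\cite{Voe06}. In cooperative games, Hart and
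Mas-Colell~\cite{HM89} obtain a player's payoff as the drop in a potential
when she is removed. Finally, the arithmetic in our lemma is the multinomial
form of the absorption identity for binomial coefficients~\cite[Chapter~5]{GKP94}.
We credit these works for the ideas, but our proofs do not rely on any of them.

\subsection{Our Contribution}

Our main contribution is a simpler proof of the potential theorem
of~\cite{Alimi26} (Theorem~\ref{thm:main}). It keeps the full statement: any
number of types, player-specific action sets, both utility functions, and both
the maximizing and the minimizing game. The whole argument is the identity
\[
  \Phi(\s)=\Phi(\s_{-i})+\ln u'_i(\s),
\]
where $\s_{-i}$ is the profile with player $i$ deleted and $u'_i$ is the
reciprocal of her own-type share. The cancellation $k!/(k-1)!=k$ also underlies
the original proof. What disappears is the second profile, the second action,
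and the bookkeeping between them.

We then recover the convergence bound of~\cite{Alimi26} with an explicit
constant (Theorem~\ref{thm:time}) and the two applications named above.
Since the identity compares presence with absence, it also describes players
who enter or leave the game. For maximizing players with nonnegative
participation costs that do not depend on the chosen action, this gives a bound
of $2n^3\ln(2qn)$ improving moves (Theorem~\ref{thm:costs}). For two types,
this is smaller by a factor of order $n$ than the bound stated
in~\cite{Alimi26b}.

\section{Type-Composition Games}

We recall the model of~\cite{Alimi26}.

\paragraph{Players and Types.}
There are $n$ players, and player $i$ has a type $t(i)\in\{1,\dots,q\}$. Unused
types can be dropped, so we assume $q\le n$.

\paragraph{Actions and Strategies.}
Player $i$ has a finite nonempty set $A_i$ of actions, and $\A=\bigcup_i A_i$.
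A \emph{profile} $\s$ gives each player $i$ an action $s_i\in A_i$. A
\emph{partial profile} does so for a subset of the players, and $\s_{-i}$ is
the partial profile obtained from $\s$ by deleting player~$i$. In a possibly
partial profile $\s$, action $a$ is taken by $n_a(\s)$ players, of whom
$n_a^j(\s)$ have type~$j$.

\subsection{Type-Composition Functions}

The utility of a player $i$ who is present in $\s$ is one of the two ratios
\[
  u_i(\s)=\frac{n_{s_i}(\s)-n_{s_i}^{t(i)}(\s)}{n_{s_i}^{t(i)}(\s)}
  \qquad\text{and}\qquad
  u'_i(\s)=\frac{n_{s_i}(\s)}{n_{s_i}^{t(i)}(\s)}=1+u_i(\s).
\]
The denominator is positive because it counts $i$ herself. In a
\emph{maximizing} game all players want their utility to be large, and in a
\emph{minimizing} game all players want it to be small.

\subsection{Potential Functions}

An \emph{improving move} is a change of one player's action that strictly
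raises her utility in a maximizing game, or strictly lowers it in a minimizing
game. A PNE is a profile without improving moves. A real function on profiles
is a \emph{generalized ordinal potential function} if every improving move
strictly raises it (in a maximizing game) or strictly lowers it (in a
minimizing game). If such a function exists, no sequence of improving moves can
repeat a profile. Hence every such sequence is finite, which is called the
\emph{finite improvement property} (FIP), and a PNE exists.

\section{The Entropy Potential by Deleting a Player}

The potential of~\cite{Alimi26} is
\[
  \Phi(\s)=\sum_{a\in\A}\ln\frac{n_a(\s)!}{n_a^1(\s)!\cdots n_a^q(\s)!}\,.
\]
We use the same formula for partial profiles. Any other base greater than $1$
for the logarithm only multiplies $\Phi$ by a positive constant.

\begin{theorem}[Alimi et al.~\cite{Alimi26}]\label{thm:main}
In every type-composition game, maximizing or minimizing, and with utilities
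$u_i$ or $u'_i$, the function $\Phi$ is a generalized ordinal potential
function.
\end{theorem}

The proof rests on the effect of deleting one player.

\begin{lemma}\label{lem:delete}
If player $i$ is present in a possibly partial profile $\s$, then
\[
  \Phi(\s)=\Phi(\s_{-i})+\ln u'_i(\s).
\]
\end{lemma}

\begin{proof}
Suppose that action $s_i$ is taken by $k$ players, of whom $\ell$ have type
$t(i)$. Deleting $i$ only affects the fraction of this action, where it turns
$k!$ in the numerator into $(k-1)!$ and $\ell!$ in the denominator into
$(\ell-1)!$. This divides the fraction by $k/\ell=u'_i(\s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A move of player $i$ leaves $\s_{-i}$ as it is. By Lemma~\ref{lem:delete}, it
therefore changes $\Phi$ by exactly as much as it changes
$\ln u'_i=\ln(1+u_i)$, so $\Phi$ rises when her utility rises and falls when it
falls.
\end{proof}

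This completes the proof, including the exact formula for the change of $\Phi$
from~\cite{Alimi26}. The next two remarks explain why the identity holds.
Neither is needed for the proof.

\begin{remark}[Counting interpretation]
The number $e^{\Phi(\s)}$ counts the ways to reassign types to the players so
that every action keeps its type counts. By symmetry among the $k$ players on
action $s_i$, a fraction $\ell/k$ of these reassignments give $i$ her true
type. Those are precisely the reassignments counted by $e^{\Phi(\s_{-i})}$.
\end{remark}

\begin{remark}[Congestion interpretation]
Create a resource $a$ for each action and a resource $(a,j)$ for each action
and type. When it has $k$ users, a resource of the first kind pays $\ln k$ and
one of the second kind pays $-\ln k$. A player of type $j$ who takes action $a$
uses both $a$ and $(a,j)$, and so earns $\ln u'_i$. Rosenthal's
potential~\cite{Ros73} sums, over all resources, the payoffs for loads
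$1,2,\dots$ up to the current load, and here this sum is $\Phi$. Thus, after
taking logarithms of the utilities $u'_i$, a type-composition game is a
congestion game with payoffs of both signs.
\end{remark}

We turn to the speed of convergence. As in~\cite{Alimi26}, we compare the range
of $\Phi$ with its smallest possible step.

\begin{theorem}\label{thm:time}
In a type-composition game, every sequence of improving moves has length at
most $n^3\ln q$.
\end{theorem}

\begin{proof}
The multinomial coefficient of action $a$ counts some, and at least one, of the
$q^{n_a(\s)}$ ways to label its players with types. Hence every possibly
partial profile satisfies
\begin{equation}\label{eq:range}
  0\le\Phi(\s)\le n\ln q .
\end{equation}
All values of $u'_i$ lie in $V=\{k/\ell : k,\ell\in\mathbb{Z},\ 1\le\ell\le k\le n\}$.
For $v<w$ in $V$, the quotient $v/w$ is a fraction below $1$ with denominator
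at most $n^2$. So $v/w\le 1-1/n^2\le e^{-1/n^2}$, that is,
\begin{equation}\label{eq:gap}
  \ln w-\ln v\ge 1/n^2 .
\end{equation}
By Lemma~\ref{lem:delete}, each improving move shifts $\Phi$ by at least
$1/n^2$, always in the same direction. By~\eqref{eq:range}, this can happen at
most $n^3\ln q$ times.
\end{proof}

The counts $n_a$ and $n_a^j$ can be set up in $O(n|\A|)$ time and updated in
constant time per move. With them, $O(n|\A|)$ comparisons of fractions find an
improving move or show that there is none. This gives the running time
of~\cite{Alimi26}.

\begin{corollary}
For $q\ge2$, a PNE of a type-composition game can be computed in
$O(n^4|\A|\log q)$ time.
\end{corollary}

\section{Applications}

We first recover two applications from~\cite{Alimi26} and then treat
participation costs.

\subsection{Bakers and Millers}

Each baker and each miller picks a location from a personal set of feasible
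locations. She maximizes the number of players of the other trade at her
location divided by the number of players of her own trade there. This is the
maximizing game with $q=2$ and utilities $u_i$.

\begin{corollary}[\cite{Alimi26}]
The Bakers and Millers Game with location restrictions on both sides has the
FIP. Every sequence of improving moves has length at most $n^3\ln2$.
\end{corollary}

\subsection{Resource Selection with Homophilic Agents}

In the impact-aware model of~\cite{GKLS23}, player $i$ picks one of her
accessible resources and maximizes $\min\{1/u'_i,\tau\}$ for a threshold
$\tau\in[0,1]$. A move that strictly raises this value must strictly lower
$u'_i$, so it is also an improving move in the minimizing type-composition game.

\begin{corollary}[\cite{Alimi26}]
For every $\tau\in[0,1]$ and any number $q$ of types, this game has the FIP.
Every sequence of improving moves has length at most $n^3\ln q$.
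\end{corollary}

\subsection{Participation Costs}

Consider a maximizing game in which every player may also \emph{stay at home},
with payoff $0$. Players at home are not counted at any action. If player $i$
takes an action in $A_i$, her payoff is $u_i-p_i$, where the cost $p_i\ge0$ is
the same for all of her actions. For $q=2$ and unrestricted action sets, this
is the location-uniform model of Alimi et al.~\cite[Theorem~3]{Alimi26b}, who
show convergence within $O(n^4\log n)$ moves. Up to an additive constant and a
rounding of the costs, the potential below is theirs.

\begin{theorem}\label{thm:costs}
In a maximizing type-composition game with a home option and
action-independent costs $p_i\ge0$, every sequence of improving moves has
length at most $2n^3\ln(2qn)$.
\end{theorem}

\begin{proof}
Let $\theta_i=1+p_i\ge1$. Put $r_i(\s)=\theta_i$ if $i$ is at home and
$r_i(\s)=u'_i(\s)\in V$ otherwise. In both cases her payoff is
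$r_i(\s)-\theta_i$, so her improving moves are the moves that raise $r_i$.

Which moves these are depends on $\theta_i$ only through its order relative to
the elements of $V$, whose minimum is $1$ and whose maximum is $n$. We may
therefore round the costs as follows. If $\theta_i\in V$, keep it. If
$\theta_i$ lies strictly between consecutive elements $v<w$ of $V$, replace it
by $\sqrt{vw}$. If $\theta_i>n$, replace it by $2n$. Now $1\le\theta_i\le2n$,
and by~\eqref{eq:gap} and $\ln 2>1/2$, every improving move of player $i$
raises $\ln r_i$ by at least $1/(2n^2)$.

For a possibly partial profile $\s$, define
\[
  \Psi(\s)=\Phi(\s)+\sum_{h\text{ at home in }\s}\ln\theta_h ,
\]
where $\Phi$ ignores the players at home. Then
$\Psi(\s)=\Psi(\s_{-i})+\ln r_i(\s)$. This holds by definition if $i$ is at
home and by Lemma~\ref{lem:delete} otherwise. So every improving move raises
$\Psi$ by at least $1/(2n^2)$. The claim follows because~\eqref{eq:range} gives
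$0\le\Psi\le n\ln q+n\ln(2n)$.
\end{proof}

\section{Conclusion}

The entropy potential works because each player's contribution to it is the
logarithm of her own ratio $u'_i$. This proves the potential theorem in a few
lines, and it treats moving, entering, and leaving in the same way. We do not
know whether the cubic bound in Theorem~\ref{thm:time} is tight, or whether the
factor $\log n$ in Theorem~\ref{thm:costs} is needed.

\end{document}
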